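\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bbm}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ett}{\mathbbm 1}
\newcommand{\Prog}{{\rm Prog}}

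\begin{document}

\title{A Feedback Stopping Game with Two Open-Loop Controllers\\ and No Approximate Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perninge showed that nonzero-sum games between one open-loop controller and a stopper who observes the state have $\eps$-Nash equilibria for every $\eps>0$. We prove that this result cannot be extended to two controllers, even if all players may randomize independently. We construct a finite-horizon game that has no $\eps$-Nash equilibrium for any sufficiently small $\eps$. Its dynamics are deterministic and Markovian, its control set is compact, and its coefficients are bounded and Lipschitz in the state and the controls. The stopper observes every coordinate of the state.

Equilibria reappear when the stopper is told more, and also when she is told less. For deterministic path-dependent systems with Lipschitz drift and bounded, uniformly continuous data, and for any number of controllers, randomized $\eps$-Nash equilibria exist for every $\eps>0$ if she observes the controls, or if she observes the state in white noise.
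\end{abstract}

\section{Introduction}
In a controller-stopper game, one side steers a system while the other decides when to terminate it. We allow for $N$ controllers, who act on the state
\begin{align}\label{ekv:sde}
  X^u_t=x_0+\int_0^t a(s,X^u,u_s)ds+\int_0^t\sigma(s,X^u,u_s)dW_s,\qquad u=(u^1,\ldots,u^N),\quad t\in[0,T].
\end{align}
Each control $u^i$ takes values in a compact set $U$. Controls are open-loop: they may depend on the past of $W$, but they do not react to the other players. The stopper, indexed by $S$, selects the time $\tau$. Player $i\in\{1,\ldots,N,S\}$ maximizes
\begin{align}\label{ekv:J}
  J^i(u,\tau):=\E\Big[\psi^i(\tau,X^u)+\int_0^\tau f^i(t,X^u,u_t)dt\Big].
\end{align}

The zero-sum game with one controller is well understood, see \cite{KS,KZ,BH,NZ,P1}. For nonzero-sum models we refer to \cite{KL,BL}. In \cite{P1} the stopper uses non-anticipative strategies, which require her to watch the control. Perninge \cite{P2} removed this requirement. For path-dependent and possibly degenerate dynamics, he showed that the zero-sum value is unchanged when she is restricted to \emph{feedback stopping rules}, which depend only on the path of $X^u$. He deduced that the nonzero-sum game with $N=1$ and feedback stopping rules has an $\eps$-Nash equilibrium for every $\eps>0$.

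We ask whether observing the state remains a substitute for observing the controls when $N\geq2$. Two controllers can play matching pennies, so the question is of interest only if the players may randomize. We show that the answer is negative even then, and even for $\sigma\equiv0$. Theorems~\ref{thm:main} and~\ref{thm:exist} give a single game, with $N=2$ and bounded Lipschitz coefficients, that behaves as follows.
\begin{center}
\begin{tabular}{l|l}
The stopper observes & Randomized $\eps$-Nash equilibria\\ \hline
the controls, and hence the state & exist for every $\eps>0$\\
the state & do not exist for small $\eps>0$\\
the state in white noise of any positive intensity & exist for every $\eps>0$
\end{tabular}
\end{center}
Thus the number of controllers in \cite[Proposition 5.1]{P2} cannot be raised, whichever feedback rule one proposes in place of the first-contact rule used there.

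The closest earlier examples come from game theory. Those of Wald \cite{Wald} and of Sion and Wolfe \cite{SW} lack approximate equilibria because the action sets are not compact or the payoffs are discontinuous. For dynamic games with continuous payoffs, van Damme \cite{vD} and Harris, Reny and Robson \cite{HRR} showed that exact sequential or subgame-perfect equilibria may fail to exist, see also \cite{MR,GMP}. These two examples concern refinements and do not exclude $\eps$-Nash equilibria. Hellman \cite{Hellman} constructed a Bayesian game without interim approximate equilibria. Simon and Tomkowicz \cite{ST1,ST2} did the same for the ex ante notion that we use, see also \cite{Levy}. Their constructions rest on an exogenous continuum of private types carrying a non-amenable action. In our game no exogenous randomness enters the dynamics or the rewards, and the state is fully observed by the stopper. We are not aware of an earlier example of this kind.

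The proof has two parts. We first give a one-shot game in which each of two senders wants to use a smaller amplitude than the other, while amplitude zero is useless. This is a version of Wald's largest-number game with continuous data. The loss of information at amplitude zero is the phenomenon behind van Damme's example.

The main work is to embed this game in continuous time. A controller can change his control on a very short time interval at almost no cost, and so send arbitrary messages to the stopper. Continuous rewards cannot prevent this. We therefore design the dynamics so that any such change, however small, can reveal a secret of the controller to the stopper, who then exploits it in her own interest. The principle that cheating discloses a secret, checked by random audits, is familiar from cryptography \cite{CFN}. We also use a heavily weighted matching-pennies game to force uniform randomization, as in \cite{DGP}.

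\medskip

\textbf{Outline} Section~\ref{sec:prel} fixes the strategies and assumptions. Section~\ref{sec:main} states the main result, describes the example and reduces the proof to Proposition~\ref{prop:reduction}, which links the differential game to the one-shot game. That proposition is proved in Section~\ref{sec:proof}. Section~\ref{sec:exist} contains the existence results.

\section{Preliminaries\label{sec:prel}}
\subsection{Probabilistic setup}
We work on a complete probability space $(\Omega,\mcF,\Prob)$ carrying two $d$-dimensional Brownian motions $W$ and $B$ and random variables $\varrho^1,\ldots,\varrho^N,\varrho^S$ that are uniform on $[0,1]$. All of these are independent. The variable $\varrho^i$ is the private randomization device of player $i$. The process $B$ is used only as observation noise in Section~\ref{sec:exist}. We write $\bbF=(\mcF_t)_{t\geq0}$ for the augmented filtration of $W$.

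\subsection{Notations}
\begin{itemize}
  \item $\bfC^k$ is the space of continuous paths $\bx:[0,T]\to\R^k$. Its coordinate filtration is $\bbC=(\mcC_t)_{t\in[0,T]}$, and $\|\bx\|_t:=\sup_{s\leq t}|\bx(s)|$.
  \item A \emph{randomized control} is a $\mcB([0,1])\otimes\Prog(\bbF)$-measurable map $u^i:[0,1]\times[0,T]\times\Omega\to U$. Controller $i$ implements the process $u^i_t:=u^i(\varrho^i,t,\cdot)$.
  \item A \emph{rule} is a Borel map $\tau:[0,1]\times\bfC^k\to[0,T]$ such that $\tau(\varrho,\cdot)$ is a $\bbC$-stopping time for every $\varrho$.
  \item If the stopper observes a continuous process $Y^u$ and uses the rule $\tau$, the game ends at $\tau(\varrho^S,Y^u)$. We also write $\tau$ for this random time. The \emph{feedback game} is the one with $Y^u=X^u$.
\end{itemize}

\begin{defn}
A profile $(u^1,\ldots,u^N,\tau)$ is an \emph{$\eps$-Nash equilibrium} if no controller can raise his payoff \eqref{ekv:J} by more than $\eps$ by using another randomized control, and the stopper cannot raise hers by more than $\eps$ by using another rule.
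\end{defn}

\subsection{Assumptions}
All our results concern the following class of games.

\begin{ass}\label{ass:main}
The set $U\subset\R^d$ is compact and $\sigma\equiv0$. There are a constant $k_a$ and a modulus of continuity $\varpi$ such that, for $i\in\{1,\ldots,N,S\}$:
\begin{enumerate}[i)]
  \item The maps $a$ and $f^i$ are bounded and $\Prog(\bbC)\otimes\mcB(U^N)$-measurable, and
  \begin{align*}
    |a(t,\bx,u)-a(t,\bx',u')|&\leq k_a\|\bx-\bx'\|_t+\varpi(|u-u'|),\\
    |f^i(t,\bx,u)-f^i(t,\bx',u')|&\leq\varpi(\|\bx-\bx'\|_t+|u-u'|).
  \end{align*}
  \item The map $\psi^i$ is bounded, and $|\psi^i(t,\bx)-\psi^i(t',\bx')|\leq\varpi\big(|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T\big)$.
\end{enumerate}
\end{ass}

These conditions imply the regularity and growth conditions in \cite[Assumptions 2.1 and 2.2]{P2}. Although $\sigma\equiv0$, we keep $W$ because the controls in \cite{P2} may depend on it. It gives the controllers shared randomness that the stopper does not see, and we must exclude equilibria that use it.

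\subsection{The game with one controller}
The following special case of Perninge's result is stated for comparison. It is not used in the proofs.

\begin{thm}[{\cite[Proposition 5.1]{P2}}]
Under Assumption~\ref{ass:main} with $N=1$, the feedback game has an $\eps$-Nash equilibrium for every $\eps>0$, and neither player needs a private randomization device.
\end{thm}

Only deviations without private randomization are considered in \cite{P2}. Randomized ones are covered by conditioning on the device of the deviating player.

\section{Feedback stopping rules against two controllers\label{sec:main}}

\begin{thm}\label{thm:main}
There are data satisfying Assumption~\ref{ass:main} with $N=2$, and a number $\eps_0>0$, such that the feedback game has no $\eps_0$-Nash equilibrium. The terminal rewards vanish. The drift and the running rewards depend on the path only through its current value, are piecewise constant in time, and are Lipschitz in the state and the controls.
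\end{thm}

From here to the end of Section~\ref{sec:proof}, $i\in\{1,2\}$ denotes a controller and $j:=3-i$ the other one.

\subsection{A one-shot game}
Each of two senders is active ($\theta^i=1$) or inactive ($\theta^i=0$) according to an independent fair coin. An active sender chooses an amplitude $\alpha^i\in I:=[0,\frac12]$. A receiver sees only
\begin{align}\label{ekv:F}
  F:=\theta^1\theta^2\alpha^1\alpha^2+\theta^1(1-\theta^2)\alpha^1+\theta^2(1-\theta^1)\alpha^2\in I,
\end{align}
and accepts with probability $\phi(F)$, where $\phi:I\to[0,1]$ is Borel. Rejection pays her zero. Acceptance pays her $h(\theta^1,\theta^2)$, where
\begin{align*}
  h(1,1):=8,\qquad h(1,0):=h(0,1):=-1,\qquad h(0,0):=-9.
\end{align*}
Sender $i$ is paid only when he alone is active, and then earns $\alpha^i+\phi(\alpha^i)$.

Let $\alpha^1,\alpha^2$ be independent with laws $p^1,p^2$. Four times the receiver's payoff is
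\begin{align*}
  \Pi(\phi):=\E\big[8\phi(\alpha^1\alpha^2)-\phi(\alpha^1)-\phi(\alpha^2)\big]-9\phi(0).
\end{align*}
With $v:=\sup_{\alpha\in I}(\alpha+\phi(\alpha))$, we call $(p^1,p^2,\phi)$ a \emph{$\delta$-equilibrium} if
\begin{align}
  \E\big[v-\alpha^i-\phi(\alpha^i)\big]&\leq\delta,\qquad i=1,2,\label{ekv:sender}\\
  \Pi(\phi')-\Pi(\phi)&\leq\delta\qquad\text{for all Borel }\phi':I\to[0,1].\label{ekv:receiver}
\end{align}

\begin{lem}\label{lem:static}
The one-shot game has no $\delta$-equilibrium with $\delta\leq1/2500$.
\end{lem}

\begin{proof}
Suppose that $(p^1,p^2,\phi)$ is one. Changing $\phi(0)$ to $0$ raises $\Pi$ by at least $(9-8)\phi(0)$, so $\phi(0)\leq\delta$. The integrand in \eqref{ekv:sender} is nonnegative and $v\geq\frac12$. Hence $(\frac12-\delta)\Prob[\alpha^i=0]\leq\delta$, and $\Prob[\alpha^i=0]\leq3\delta$.

Taking $\phi'=\ett_{(0,1/2]}$ in \eqref{ekv:receiver} now gives
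\begin{align*}
  8v\geq8\sup\phi\geq\Pi(\phi)\geq8(1-6\delta)-2-\delta,
\end{align*}
so $v\geq\frac7{10}$. If $\phi(\alpha)<\frac1{10}$, then $v-\alpha-\phi(\alpha)>\frac1{10}$. By \eqref{ekv:sender},
\begin{align}\label{ekv:accepted}
  \Prob\big[\phi(\alpha^i)<\tfrac1{10}\big]\leq10\delta.
\end{align}

We show that the receiver should reject the largest amplitudes in use. Let $s$ be the smallest number in $I$ with $\Prob[\alpha^1>s]+\Prob[\alpha^2>s]\leq\frac1{40}$. It exists by right-continuity, and it is positive because $\Prob[\alpha^i=0]\leq3\delta$. Minimality gives $\Prob[\alpha^1\geq s]+\Prob[\alpha^2\geq s]\geq\frac1{40}$. If $\alpha^1\alpha^2\geq s$, then both amplitudes are at least $2s>s$. By independence, $\Prob[\alpha^1\alpha^2\geq s]\leq(\frac1{80})^2$. Together with \eqref{ekv:accepted}, this yields
\begin{align*}
  \delta\geq\Pi(\phi\ett_{[0,s)})-\Pi(\phi)\geq\frac1{10}\Big(\frac1{40}-20\delta\Big)-\frac8{6400}=\frac1{800}-2\delta.
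\end{align*}
Thus $\delta\geq1/2400$, a contradiction.
\end{proof}

\subsection{The differential game}
Let $T=3$, $d=18$ and $x_0=0$. Identify $\Z_4$ with $\{0,1,2,3\}$ and put
\begin{align*}
  U:=\Z_4\times\{0,1\}\times I\times\{-1,1\}\subset\R^4\subset\R^{18}.
\end{align*}
We write $u^i=(r^i,\theta^i,\alpha^i,\xi^i)$ and call $r^i$ the \emph{role} and $\xi^i$ the \emph{secret} of controller $i$. We also use
\begin{align*}
  e^i:=(r^i,\theta^i)\in E:=\Z_4\times\{0,1\},\qquad c^i:=\theta^i+\alpha^i.
\end{align*}
Note that $c^i$ determines both $\theta^i$ and $\alpha^i$.

\medskip\noindent\emph{Dynamics.} The state has coordinates $x^{i,k}$ ($k\in\Z_4$), $y$, $n$, $m^i$, $q^i$, $z^i$ and $\ell^i$. A coordinate is constant whenever no equation is given for it. For $t\in[0,1)$, with $F$ as in \eqref{ekv:F},
\begin{align}\label{ekv:phase1}
  \dot x^{i,k}=\ett_{[r^i=k]},\qquad \dot y=\ett_{[r^1=r^2=0]}F,\qquad (\dot n,\dot m^i,\dot q^i)=\ett_{[r^1\neq r^2]}\big(1,c^i,(c^i)^2\big).
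\end{align}
From time $1$ on these coordinates are frozen, and so are the following functions of them:
\begin{gather*}
  \gamma^i_k:=(2x^{i,k}-1)^+,\qquad \kappa^i:=1-\sum_{k\in\Z_4}\gamma^i_k,\qquad R^i:=\kappa^i+nq^i-(m^i)^2,\\
  G_0:=\gamma^1_0\gamma^2_0,\qquad G_l:=\sum_{k\in\Z_4}\gamma^1_k\gamma^2_{k+l},\quad l=1,2,3.
\end{gather*}
For $t\in[1,2)$,
\begin{align}\label{ekv:phase2}
  \dot z^i=G_3\xi^i,\qquad\dot\ell^i=R^i\xi^i.
\end{align}
On $[2,3]$ the whole state is constant. Outside \eqref{ekv:phase1} and \eqref{ekv:phase2}, a state coordinate always stands for its final value.

The following facts hold for all controls.
\begin{itemize}
  \item Since $\sum_kx^{i,k}=1$, at most one $\gamma^i_k$ is positive for each $i$. Hence at most one of $G_0,\ldots,G_3\in[0,1]$ is positive.
  \item We have $0\leq\gamma^i_k\leq x^{i,k}$, so $\kappa^i=\sum_k|x^{i,k}-\gamma^i_k|\in[0,1]$. Moreover, $\kappa^i=0$ exactly when $r^i$ is a.e.\ constant on $[0,1]$.
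  \item By the Cauchy--Schwarz inequality, $R^i\geq\kappa^i$. If $r^i$ and $c^i$ are a.e.\ constant on $[0,1]$, then $R^i=0$ whatever controller $j$ does.
  \item With $\bar\xi^i:=\int_1^2\xi^i_tdt$, we have $z^i=G_3\bar\xi^i$ and $\ell^i=R^i\bar\xi^i$.
\end{itemize}

\noindent\emph{Rewards.} All terminal rewards are zero. The running reward of the stopper is
\begin{align*}
  f^S:=\begin{cases}
    1,&t\in[0,2),\\
    G_0h(\theta^1,\theta^2)+G_1\xi^1+G_2\xi^2+G_3,&t\in[2,3].
  \end{cases}
\end{align*}
For a parameter $K\geq5$, the running reward of controller $i$ is
\begin{align*}
  f^i:=\begin{cases}
    -2K^5+(-1)^{i-1}K^5\big(\ett_{[e^1=e^2]}-\frac18\big)+\alpha^i\ett_{[e^i=(0,1),\,e^j=(0,0)]},&t\in[0,1),\\
    -K-K^3\kappa^i+KG_i\xi^i,&t\in[1,2),\\
    G_0\theta^i(1-\theta^j)-2KG_i\xi^i-K^3D^i,&t\in[2,3],
  \end{cases}
\end{align*}
where $D^i:=G_3-\xi^iz^i+G_3|nc^i-m^i|$. Along any trajectory,
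\begin{align}\label{ekv:D}
  D^i_t=G_3\big(1-\xi^i_t\bar\xi^i+|nc^i_t-m^i|\big)\in[0,4G_3],\qquad t\in[2,3].
\end{align}

Every trajectory stays in $[-4,4]^{18}$. We compose the coefficients with the projection onto this cube, which makes them bounded and Lipschitz in the state. They are also Lipschitz on $U^2$, since the indicators involve only discrete coordinates. The data therefore have all the properties listed in Theorem~\ref{thm:main}.

The roles decide what the last time interval is used for. If $G_0>0$, the one-shot game is played, with $\tau-2$ in place of the acceptance probability. If $G_3>0$, the controllers are fined for departing from their earlier controls. If $G_i>0$, the stopper bets against controller $i$ on his secret, which she can read from $\ell^i$ as soon as $R^i>0$. The next proposition shows that this forces the players into the one-shot game.

\begin{prop}\label{prop:reduction}
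There is an absolute constant $C\geq5$ with the following property. If $K\geq C$ and the feedback game has a $K^{-8}$-Nash equilibrium, then the one-shot game has a $(C/K)$-equilibrium.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=2500\,C$ and $\eps_0=K^{-8}$, and combine Proposition~\ref{prop:reduction} with Lemma~\ref{lem:static}.
\end{proof}

\section{Proof of Proposition~\ref{prop:reduction}\label{sec:proof}}
Fix a $K^{-8}$-Nash equilibrium $(u^1,u^2,\tau)$. We write $O(K^{-p})$ for a quantity whose absolute value is at most an absolute constant times $K^{-p}$. In particular, the constant does not depend on $K$, on the equilibrium or on the deviation under consideration.

A rule can react to arbitrarily small features of the path. It is therefore not enough to show that the controls are nearly constant in $L^1$. We need them to be exactly constant with high probability. There are three steps, each with its own subsection:
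\begin{enumerate}
  \item The role of each controller is almost uniform given everything that the other one knows.
  \item With high probability, $(r^i,\theta^i,\alpha^i)$ is constant on $[0,1]$, with a value that does not depend on $W$.
  \item The laws of these constant values yield an approximate equilibrium of the one-shot game.
\end{enumerate}

\subsection{Randomization of the roles}
We first remove early stopping. Replacing $\tau$ by $\tau\vee2$ gains the stopper $\E[(2-\tau)^+]$, which is therefore at most $K^{-8}$. Along every trajectory, $-4K^5\leq f^i\leq0$ on $[0,2)$. The replacement thus lowers the equilibrium payoff of controller $i$ by at most $4K^{-3}$, and it does not raise the payoff of any of his deviations. Since $K^{-8}+4K^{-3}\leq K^{-2}$, we may assume that
\begin{align*}
  \tau\geq2\text{ everywhere, and }(u^1,u^2,\tau)\text{ is a $K^{-2}$-Nash equilibrium.}
\end{align*}
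Each deviation of the stopper used below replaces $\tau$, on one of the events $\{G_l>0\}\in\mcC_1$, by a $\mcC_2$-measurable time in $[2,3]$. The result is again a rule. Only the term of $f^S$ that contains $G_l$ is affected.

For any controls and any rule $\tau\geq2$ we have
\begin{align}\label{ekv:decomp}
  \hat J^i:=J^i+2K^5+K=K^5H^i-K^3A^i-KL^i+Q^i,
\end{align}
where
\begin{align*}
  H^i&:=(-1)^{i-1}\E\Big[\int_0^1\big(\ett_{[e^1_t=e^2_t]}-\tfrac18\big)dt\Big],\\
  A^i&:=\E\Big[\kappa^i+\int_2^\tau D^i_tdt\Big],\\
  L^i&:=\E\Big[G_i\Big(2\int_2^\tau\xi^i_tdt-\bar\xi^i\Big)\Big],\\
  Q^i&:=\E\Big[\int_0^1\alpha^i_t\ett_{[e^i_t=(0,1),\,e^j_t=(0,0)]}dt+G_0\int_2^\tau\theta^i_t(1-\theta^j_t)dt\Big].
\end{align*}
These satisfy
\begin{align}\label{ekv:bounds}
  H^1+H^2=0,\qquad0\leq A^i\leq5,\qquad|L^i|\leq3,\qquad0\leq Q^i\leq\tfrac32.
\end{align}
Unless a deviation is specified, all these quantities refer to the equilibrium.

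For $\alpha\in I$, the \emph{reference control} $u^{i,\alpha}$ is constant on $[0,3]$ and has amplitude $\alpha$. Its components $e^i$ and $\xi^i$ are drawn from $\varrho^i$, independently and uniformly on $E$ and $\{-1,1\}$. We let $Q^i(\alpha)$ be the value of $Q^i$ when controller $i$ deviates to $u^{i,\alpha}$.

\begin{lem}\label{lem:reference}
For every $\alpha\in I$, we have $\hat J^i\geq Q^i(\alpha)-K^{-2}$. In particular, $\hat J^i\geq-1$.
\end{lem}

\begin{proof}
It suffices to show that $H^i=A^i=L^i=0$ under this deviation. Since $e^i$ is uniform and independent of $u^j$, we get $H^i=0$. Since the control is constant, $\kappa^i=0$, $\bar\xi^i=\xi^i$ and $m^i=nc^i$. Hence $A^i=0$ by \eqref{ekv:D}.

The secret $\xi^i$ enters the dynamics only through $z^i$ and $\ell^i$. The coordinate $\ell^i$ vanishes at all times because $R^i=0$. On $\{G_i>0\}$ we have $G_3=0$, so $z^i$ vanishes at all times too. Consequently $G_i(2\tau-5)$ is a function of $(e^i,u^j,\varrho^S)$, and is independent of $\xi^i$. This gives $L^i=\E[G_i(2\tau-5)\xi^i]=0$.
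\end{proof}

\begin{lem}\label{lem:roles}
The equilibrium has the following properties.
\begin{enumerate}[a)]
  \item $A^i=O(K^{-2})$ and $L^1+L^2\leq5/K$.
  \item $\int_0^1\Prob[e^i_t=e]dt=\frac18+O(K^{-2})$ for each $e\in E$.
  \item If $Z$ is $\mcF_T\vee\sigma(\varrho^i)$-measurable with $0\leq Z\leq2$, then
  \begin{align}\label{ekv:average}
    \E[G_lZ]=\tfrac14\E[Z]+O(K^{-2}),\qquad l=1,2,3.
  \end{align}
\end{enumerate}
\end{lem}

\begin{proof}
Add the inequalities $\hat J^i\geq-1$ for $i=1,2$. By \eqref{ekv:decomp} and \eqref{ekv:bounds},
\begin{align*}
  K^3(A^1+A^2)+K(L^1+L^2)\leq5,
\end{align*}
and a) follows.

The same inequalities give $K^5H^i\geq-3K-\frac52$ for both $i$. Since $H^1=-H^2$, we get $K^5H^i\leq3K+\frac52$, and so $\hat J^i\leq6K+4$. Under any deviation of controller $i$, the right-hand side of \eqref{ekv:decomp} is at least $K^5H^i-5K^3-3K$. Therefore
\begin{align}\label{ekv:H-dev}
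  H^i\leq K^{-5}(5K^3+9K+5)\leq6K^{-2}\quad\text{under every deviation of controller }i.
\end{align}

Let $\pi^j_t(e)$ be the Lebesgue measure of the set of $\varrho$ for which $e^j(\varrho,t,\cdot)=e$. This process is $\bbF$-progressive, and $\pi^j_t(e)=\Prob[e^j_t=e\,|\,\mcF_T]$. Controller 1 can choose a maximizer of $\pi^2_t$ at each time. Controller 2 can choose a minimizer of $\pi^1_t$. These deviations give, respectively,
\begin{align*}
  H^1=\E\int_0^1\big(\max_e\pi^2_t(e)-\tfrac18\big)dt,\qquad H^2=\E\int_0^1\big(\tfrac18-\min_e\pi^1_t(e)\big)dt.
\end{align*}
For a probability vector $\pi$ on $E$, the sum $\sum_e|\pi(e)-\frac18|$ is bounded by $16(\max\pi-\frac18)$ and by $16(\frac18-\min\pi)$. Thus \eqref{ekv:H-dev} yields
\begin{align}\label{ekv:uniform}
  \E\int_0^1\sum_{e\in E}\big|\pi^j_t(e)-\tfrac18\big|dt=O(K^{-2}),\qquad j=1,2,
\end{align}
which implies b).

We have $\E[x^{j,k}|\mcF_T]=\int_0^1(\pi^j_t(k,0)+\pi^j_t(k,1))dt$ and $\E|x^{j,k}-\gamma^j_k|\leq\E[\kappa^j]\leq A^j$. By a) and \eqref{ekv:uniform},
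\begin{align*}
  \E\big|\E[\gamma^j_k\,|\,\mcF_T]-\tfrac14\big|=O(K^{-2}).
\end{align*}
The variable $\gamma^j_k$ depends only on $u^j$, so adding $\varrho^i$ to the conditioning does not change this conditional expectation. On the other hand, $Z$ and the $\gamma^i_k$ are $\mcF_T\vee\sigma(\varrho^i)$-measurable. Hence $\E[G_lZ]=\frac14\E[(1-\kappa^i)Z]+O(K^{-2})$, and c) follows from $\E[\kappa^i]\leq A^i$.
\end{proof}

\subsection{Exact constancy of the controls}
By waiting until time $3$ on $\{G_3>0\}$, the stopper gains $\E[G_3(3-\tau)]$. This is therefore at most $K^{-2}$. With \eqref{ekv:D} and Lemma~\ref{lem:roles}a), we obtain
\begin{align}\label{ekv:audit}
  \E\int_2^3D^i_tdt\leq A^i+4K^{-2}=O(K^{-2}).
\end{align}
The next lemma is the key step. Its first estimate involves the indicator of $\{R^i>0\}$, and not the size of $R^i$.

\begin{lem}\label{lem:leak}
We have $\E[G_i\ett_{[R^i>0]}]=O(K^{-1})$ and $(L^i)^-=O(K^{-2})$.
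\end{lem}

\begin{proof}
Let $Z:=\int_2^3(1-\xi^i_t\bar\xi^i)dt$. By \eqref{ekv:D} and \eqref{ekv:audit}, $\E[G_3Z]=O(K^{-2})$. Then \eqref{ekv:average} gives $\E[Z]=O(K^{-2})$.

Put $\zeta:=1$ if $\bar\xi^i\geq0$ and $\zeta:=-1$ otherwise. The number $1-\xi^i_t\bar\xi^i$ dominates both $|\bar\xi^i-\zeta|$ and $\frac12|\xi^i_t-\zeta|$. Hence
\begin{align}\label{ekv:secret}
  \E\Big[|\bar\xi^i-\zeta|+\int_2^3|\xi^i_t-\zeta|dt\Big]=O(K^{-2}).
\end{align}

On $\{R^i>0\}$, the stopper can read $\zeta$ at time $2$ from the sign of $\ell^i=R^i\bar\xi^i$. She may therefore replace $\tau$ on $\{G_i>0\}$ by
\begin{align*}
  \tau':=\tfrac52+\tfrac12\zeta\ett_{[R^i>0]}.
\end{align*}
Let $L'$ be the resulting value of $L^i$. By \eqref{ekv:secret},
\begin{align*}
  L'=\E\big[G_i(2\tau'-5)\zeta\big]+O(K^{-2})=\E\big[G_i\ett_{[R^i>0]}\big]+O(K^{-2}).
\end{align*}
Her gain from this deviation is $\frac12(L'-L^i)$, and is at most $K^{-2}$. So, for an absolute constant $C_1$,
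\begin{align*}
  L^i\geq\E\big[G_i\ett_{[R^i>0]}\big]-C_1K^{-2},\qquad i=1,2.
\end{align*}
This proves the second assertion. The first follows by summing over $i$ and using $L^1+L^2\leq5/K$.
\end{proof}

\begin{lem}\label{lem:constant}
There is a $\sigma(\varrho^i)$-measurable random variable $\bar w^i=(\bar r^i,\bar\theta^i,\bar\alpha^i)$, with values in $E\times I$, such that:
\begin{enumerate}[a)]
  \item The event $\Omega^i:=\{(r^i_t,\theta^i_t,\alpha^i_t)=\bar w^i\text{ for a.e.\ }t\in[0,1]\}$ has probability $1-O(K^{-1})$.
  \item With $\bar e^i:=(\bar r^i,\bar\theta^i)$, we have $\Prob[\bar e^i=e]=\frac18+O(K^{-1})$ for each $e\in E$.
  \item $\E\int_2^3|\theta^i_t-\bar\theta^i|dt=O(K^{-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $R^i\geq\kappa^i$, Lemma~\ref{lem:leak} and \eqref{ekv:average} with $Z=\ett_{[\kappa^i>0]}$ give $\Prob[\kappa^i>0]=O(K^{-1})$.

Let $V^i$ be the event that $c^i$ is not a.e.\ constant on $[0,1]$. On $\{\kappa^1=\kappa^2=0,\ G_i>0\}$ the two roles are a.e.\ equal to different constants, so that
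\begin{align*}
  R^i=\int_0^1(c^i_t)^2dt-\Big(\int_0^1c^i_tdt\Big)^2.
\end{align*}
This is positive on $V^i$. It follows that
\begin{align*}
  \E[G_i\ett_{V^i}]\leq\E\big[G_i\ett_{[R^i>0]}\big]+\Prob[\kappa^1>0]+\Prob[\kappa^2>0]=O(K^{-1}),
\end{align*}
and \eqref{ekv:average} gives $\Prob[V^i]=O(K^{-1})$. Thus $w^i:=(r^i,\theta^i,\alpha^i)$ is a.e.\ constant on $[0,1]$ with probability $1-O(K^{-1})$.

The constant is chosen at time zero and therefore cannot depend on $W$. To make this precise, fix $\varrho$ and consider the componentwise upper limit
\begin{align*}
  \limsup_{k\to\infty}\,k\int_0^{1/k}w^i(\varrho,t,\cdot)dt.
\end{align*}
It is $\mcF_{0+}$-measurable. By Blumenthal's zero-one law it a.s.\ equals its expectation, which is a Borel function of $\varrho$. Let $\bar w^i$ be this function evaluated at $\varrho^i$, redefined as $(0,0,0)$ when it falls outside $E\times I$. By Fubini's theorem, almost surely on the event that $w^i$ is a.e.\ constant on $[0,1]$, the constant is $\bar w^i$. This proves a). Part b) follows from a) and Lemma~\ref{lem:roles}b).

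On $\Omega^1\cap\Omega^2\cap\{G_3>0\}$ we have $n=1$ and $m^i=\bar\theta^i+\bar\alpha^i$. There, \eqref{ekv:D} gives
\begin{align*}
  D^i_t\geq G_3|c^i_t-\bar\theta^i-\bar\alpha^i|\geq\tfrac12G_3|\theta^i_t-\bar\theta^i|.
\end{align*}
With $Z:=\int_2^3|\theta^i_t-\bar\theta^i|dt$, part a) and \eqref{ekv:audit} show that $\E[G_3Z]=O(K^{-1})$. Now \eqref{ekv:average} yields c).
\end{proof}

\subsection{Relating the differential and one-shot games}
For $s\in I$, let $\bx^s$ be the path whose coordinates $x^{1,0}$ and $x^{2,0}$ equal $t\wedge1$ at time $t$, whose coordinate $y$ equals $s(t\wedge1)$, and whose other coordinates vanish. Define
\begin{align*}
  \phi(s):=\E\big[\tau(\varrho^S,\bx^s)\big]-2,\qquad p^i:=\text{the law of $\bar\alpha^i$ given }\bar e^i=(0,1).
\end{align*}
The function $\phi:I\to[0,1]$ is Borel. By Lemma~\ref{lem:constant}b), the law $p^i$ is well defined once $K$ exceeds an absolute constant.

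\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We verify \eqref{ekv:sender} and \eqref{ekv:receiver} for $(p^1,p^2,\phi)$, with $\delta=O(K^{-1})$. Let $\bar F$ be the signal \eqref{ekv:F} computed from $\bar w^1$ and $\bar w^2$. On $\Omega^1\cap\Omega^2$ we have $G_0=\ett_{[\bar r^1=\bar r^2=0]}$. If in addition $G_0=1$, then $G_3=R^1=R^2=0$, and \eqref{ekv:phase1}--\eqref{ekv:phase2} show that
\begin{align}\label{ekv:path}
  X^u=\bx^{\bar F}\quad\text{on the whole of }[0,3].
\end{align}

\emph{The receiver.} The variables $\bar w^1$, $\bar w^2$ and $\varrho^S$ are independent. Lemma~\ref{lem:constant} and \eqref{ekv:path} therefore give
\begin{align*}
  \E\Big[G_0\int_2^\tau h(\theta^1_t,\theta^2_t)dt\Big]
  &=\E\big[\ett_{[\bar r^1=\bar r^2=0]}h(\bar\theta^1,\bar\theta^2)\phi(\bar F)\big]+O(K^{-1})\\
  &=\tfrac1{64}\Pi(\phi)+O(K^{-1}).
\end{align*}
Let $\phi':I\to[0,1]$ be Borel, and extend it by zero to $\R$. The stopper may replace $\tau$ on $\{G_0>0\}$ by $2+\phi'(y)$. The same computation then holds with $\phi'$ in place of $\phi$. Her gain is at most $K^{-2}$, and \eqref{ekv:receiver} follows.

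\emph{The senders.} In the same way,
\begin{align*}
  Q^i&=\E\big[\ett_{[\bar e^i=(0,1),\,\bar e^j=(0,0)]}(\bar\alpha^i+\phi(\bar\alpha^i))\big]+O(K^{-1})\\
  &=\tfrac1{64}\int_I(s+\phi(s))p^i(ds)+O(K^{-1}).
\end{align*}
The conclusions of Lemma~\ref{lem:constant} for controller $j$ concern the process $u^j$ alone, so they remain true when controller $i$ deviates. The reference control satisfies them without error terms. Hence, uniformly in $\alpha\in I$,
\begin{align*}
  Q^i(\alpha)=\tfrac1{64}(\alpha+\phi(\alpha))+O(K^{-1}).
\end{align*}
Now add the inequalities of Lemma~\ref{lem:reference} for $i=1,2$. The terms $H^i$ cancel and the $A^i$ are nonnegative, so
\begin{align*}
  Q^1(\alpha)+Q^2(\alpha)\leq\hat J^1+\hat J^2+2K^{-2}\leq Q^1+Q^2+K\big((L^1)^-+(L^2)^-\big)+2K^{-2}.
\end{align*}
By Lemma~\ref{lem:leak}, the last two terms are $O(K^{-1})$. Taking the supremum over $\alpha$, we find that
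\begin{align*}
  \sum_{i=1}^2\int_I\big(v-s-\phi(s)\big)p^i(ds)\leq C_2K^{-1}
\end{align*}
for an absolute constant $C_2$. Both integrals are nonnegative, and \eqref{ekv:sender} follows.
\end{proof}

\section{Existence of approximate equilibria in related games\label{sec:exist}}
We now show that the failure in Theorem~\ref{thm:main} is caused by what the stopper observes. We also show that it cannot occur when the controls range over a cube and enter the drift through their sum.

\begin{thm}\label{thm:exist}
Let Assumption~\ref{ass:main} hold, with any $N\geq1$. An $\eps$-Nash equilibrium exists for every $\eps>0$ in each of the following cases.
\begin{enumerate}[i)]
  \item The stopper observes the controls: $Y^u_t=\int_0^tu_sds$.
  \item She observes the state in white noise: $Y^u_t=\int_0^tX^u_sds+\beta B_t$ for some $\beta>0$.
  \item She observes the state, $U=[0,1]^d$ and $a(t,\bx,u)=a_0(t,\bx)+u^1+\cdots+u^N$.
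\end{enumerate}
In particular, i) and ii) apply to the data of Theorem~\ref{thm:main}.
\end{thm}

The proof combines Nash's theorem for finite games with a chattering argument of the kind used for relaxed controls. The regularizing effect of noise in ii) is well known in other settings, see \cite{MW,GMP}.

For $\nu\in\mathbb N$, let $\Delta:=2^{-\nu}T$ and $t_k:=k\Delta$. Choose a finite set $U_\nu\subset U$ and a Borel map $\Xi_\nu:U\to U_\nu$ that fixes each point of $U_\nu$, in such a way that $\sup_{b\in U}|\Xi_\nu(b)-b|\to0$. In case iii), let $\Xi_\nu$ round each coordinate down to a multiple of $2^{-\nu}$. Let $\mcU_\nu$ be the finite set of deterministic $U_\nu$-valued controls that are constant on each cell $[t_k,t_{k+1})$.

Let $\mathbf s=(s_k)$ consist of independent times, with $s_k$ uniform on $(t_k,t_{k+1})$. For a deterministic profile $u$, define a random profile $\hat u\in\mcU_\nu^N$ by letting $\hat u^i$ equal $\Xi_\nu(u^i_{s_k})$ on the $k$th cell. Components of $u$ that belong to $\mcU_\nu$ are unchanged. We call $u$ \emph{unilateral} if at most one of its components lies outside $\mcU_\nu$. Finally, put
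\begin{align*}
  \Phi^i_t(u):=\psi^i(t,X^u)+\int_0^tf^i(s,X^u,u_s)ds.
\end{align*}

\begin{lem}\label{lem:sampling}
There are numbers $\eta_\nu\to0$ such that, for every unilateral $u$ and every player $i$,
\begin{align*}
  \E\Big[\|X^u-X^{\hat u}\|_T+\sup_{t\leq T}|\Phi^i_t(u)-\Phi^i_t(\hat u)|\Big]\leq\eta_\nu.
\end{align*}
\end{lem}

\begin{proof}
Since $a$ is bounded, all trajectories lie in a compact set $\mcK\subset\bfC^d$. Let $g$ be $f^i$ or a component of $a$. Then $t\mapsto g(t,\cdot,\cdot)$ is a bounded measurable map into the separable Banach space $C(\mcK\times U^N)$. Its averages $g_\nu$ over the cells therefore converge to it in $L^1([0,T];C(\mcK\times U^N))$.

The path $X^u$ is deterministic, so the variables
\begin{align*}
  \int_{t_k}^{t_{k+1}}g_\nu(t,X^u,u_t)dt-\Delta\,g_\nu(s_k,X^u,u_{s_k})
\end{align*}
are independent, centered and bounded by $2\Delta\|g\|_\infty$. By Doob's inequality, the largest absolute partial sum has $L^2$-norm at most $4\|g\|_\infty\sqrt{T\Delta}$. Three further errors arise from replacing $g_\nu$ by $g$, from applying $\Xi_\nu$, and from an incomplete last cell. Each tends to zero uniformly in $u$. Consequently,
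\begin{align*}
  \E\Big[\sup_{t\leq T}\Big|\int_0^t\big(g(s,X^u,u_s)-g(s,X^u,\hat u_s)\big)ds\Big|\Big]\to0
\end{align*}
uniformly in $u$. Applying this to $a$ and using Gr\"onwall's lemma gives the estimate for the state. The estimate for $\Phi^i$ follows by applying it to $f^i$, since $f^i$ and $\psi^i$ are bounded and uniformly continuous in the path.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:exist}.} Consider the rules with values in the grid $\{t_k\}$. The stopper's payoffs from such a rule against the profiles in $\mcU_\nu^N$ form a vector in a bounded subset of a finite-dimensional space. We can therefore choose a finite family $\mcR$ of these rules whose payoff vectors approximate all the others within $1/\nu$ in every coordinate.

Let the controllers choose from $\mcU_\nu$ and the stopper from $\mcR$. This finite game has a mixed Nash equilibrium, which the players implement with their devices $\varrho^i$. Let $\tau^*$ be the resulting grid-valued rule. We bound the gains from deviations in two steps.

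\medskip\noindent\emph{Step 1: the stopper.} Rounding any rule up to the grid gives a rule. It changes her payoff by at most $\varpi((1+\|a\|_\infty)\Delta)+\Delta\|f^S\|_\infty$. Her gain from a deviation is at most this number plus $1/\nu$, and so tends to zero.

\medskip\noindent\emph{Step 2: the controllers.} Suppose that controller $i$ deviates. The other strategies do not involve $(W,\varrho^i)$, so it suffices to consider a deterministic deviation $u^i$. Given the devices of the other controllers, the resulting profile $u$ is unilateral. The sampled control $\hat u^i$ is a mixed strategy in the finite game, and earns at most the equilibrium payoff against $\tau^*$. It remains to compare the payoffs of $u^i$ and $\hat u^i$.

In case ii), the Cameron--Martin formula and Pinsker's inequality show that, given $\mathbf s$, the laws of $Y^u$ and $Y^{\hat u}$ are within total variation distance $\frac{\sqrt T}{2\beta}\|X^u-X^{\hat u}\|_T$. By Lemma~\ref{lem:sampling}, the two payoffs against $\tau^*$ differ by at most $\eta_\nu(1+\|\Phi^i\|_\infty\sqrt T/\beta)$.

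In cases i) and iii), the stopper performs the sampling herself. We construct a Borel map $\Gamma(\mathbf s,\by)$ with two properties:
\begin{itemize}
  \item its restriction to $[0,t_k]$ depends on $\by$ only through the restriction of $\by$ to $[0,t_k]$;
  \item $\Gamma(\mathbf s,Y^u)=Y^{\hat u}$ a.s., for every unilateral $u$.
\end{itemize}
In case i), the derivative of $Y^u$ at $s_k$ a.s.\ equals $u_{s_k}$. Applying $\Xi_\nu$ to each component and integrating gives $Y^{\hat u}$. In case iii), a.s.,
\begin{align*}
  \dot X^u_{s_k}-a_0(s_k,X^u)=u^1_{s_k}+\cdots+u^N_{s_k}.
\end{align*}
All summands except possibly one lie in $2^{-\nu}\Z^d$. Rounding the sum down therefore gives the value of $\hat u^1+\cdots+\hat u^N$ on the $k$th cell, and solving the state equation gives $X^{\hat u}$. In both cases we use a fixed admissible value on any cell where the derivative does not exist or is out of range.

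The stopper now draws $\mathbf s$ independently of her other randomization and applies $\tau^*$ to $\Gamma(\mathbf s,Y^u)$. This is a rule, because $\tau^*$ is grid-valued. It agrees with $\tau^*$ against every profile in $\mcU_\nu^N$, so the equilibrium payoffs and Step 1 are unaffected. Against a unilateral $u$, it stops when $\tau^*$ would have stopped against $\hat u$. By Lemma~\ref{lem:sampling}, controller $i$ gains at most $\eta_\nu$.

In all three cases, taking $\nu$ large gives an $\eps$-Nash equilibrium.\qed

\subsection{Scope of the example}
Theorem~\ref{thm:main} extends to every $N\geq2$ by adding controllers who affect nothing. The failure is also stable in the rewards. If the running rewards are changed uniformly by at most $\eps_0/12$, each payoff moves by at most $\eps_0/4$, and there is still no $(\eps_0/2)$-Nash equilibrium.

It does not matter that $W$ is hidden from the stopper. If her rule may also depend on $W$, the proof goes through with $\phi(s)=\E[\tau(\varrho^S,W,\bx^s)]-2$, since $\bar w^1$, $\bar w^2$ and the reference controls are independent of $W$. The proof also applies when nobody observes $W$. In that case the processes $\pi^j$ are deterministic, and none of our deviations uses $W$. Finally, time can be rescaled to make the horizon arbitrarily short. The example therefore also covers controllers who observe the state with any fixed positive delay.

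Our argument does rely on two features. The first is the independence of the players' devices, and we make no claim about correlated equilibria. The second is degeneracy, since the quantity $R^i$ must be recorded without noise. Degeneracy is permitted in \cite{P2}, but we do not know whether a similar example exists with uniformly elliptic, controlled volatility.

\end{document}
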